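# A Four-Sample Principle for Robust State-Parameter Estimation in Thévenin Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound from below the worst-case error of every estimator for a Thévenin battery with a known open-circuit voltage (OCV) map, bounded process disturbances, and bounded voltage noise. The bound holds for any bounded, piecewise-continuous current and any number of RC branches. First, if the OCV map is locally affine to within the noise bound, parameters that explain every four voltage samples within the disturbance bounds explain the entire record within 97 times these bounds. Second, for a smooth OCV map with positive slope and to first order in the disturbances, the local minimax error on any one of $k$ unknown parameters is at least $1/97$ of that obtained from the best $4k$ samples. Four samples are thus optimal up to a universal factor when only the capacity and the initial state of charge are unknown. We show that three samples can be worse by an arbitrarily large factor, and that the same is true of least-squares regression on any window.**

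## I. INTRODUCTION

A battery management system infers the state of charge (SOC), the capacity, and the resistances of a cell from its current and voltage. Sensor bias and unmodeled polarization do not average out, so these estimates need worst-case guarantees. Judging such a guarantee requires knowing the smallest error that any estimator could guarantee on the same current.

Capacity is commonly estimated from two OCV readings [2], by regression [3], by aligning OCV curves [4], or from landmarks of the OCV slope [5]. Khennoune et al. [1] recently gave a complete scheme for the second-order Thévenin model, based on rests, current jumps, and charge throughput. With the RC parameters known, their Theorem 2 bounds the error by a transient plus a gain times the disturbance size. It gives no lower bound on that gain.

Work [6] derived Cramér–Rao bounds for the SOC, capacity, and resistance under random voltage noise. For bounded errors, set-membership theory [7] identifies the optimal error with the radius of a feasible set, but does not evaluate it. With measurement noise alone, the unknown is finite-dimensional, and Helly's theorem limits the number of samples that matter in a linear problem; see [8] for recent sample bounds. Process disturbances make the unknown infinite-dimensional, so this argument fails. To our knowledge, no matching lower bound is available for the disturbance model of [1].

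We supply one. Under a local affinity condition on the OCV map, tests on four samples at a time decide whether given parameters fit a record, up to a universal inflation of the disturbance bounds (Theorem 1). For a smooth OCV map with positive slope, we then determine the best first-order gain up to a universal factor, for every parameter and for the final SOC (Theorem 2). No excitation condition is needed. The number four is optimal (Theorem 3), and the regression of [1] is not within any constant factor of the best gain (Lemma 5).

The proof draws on two ideas from analysis. Shvartsman proved that four points govern Lipschitz selections in the plane when both coordinates obey the same metric; see [9], [10]. A battery imposes a different modulus of continuity on each coordinate, and Lemma 1 handles this case. Lemma 2 is an instance of the $K$-divisibility theorem of Brudnyi and Krugljak [11], [12], which we prove in the form needed to obtain explicit constants.

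*Notations.* A function is $L$-Lipschitz if its Lipschitz constant is at most $L$. Bounds on derivatives hold almost everywhere. We write $|S|$ for the cardinality of a set $S$, and $r_\pm:=\max\{\pm r,0\}$. A positive number divided by zero is $+\infty$.

## II. SYSTEM DESCRIPTION AND ANALYSIS

### A. Battery Model

On $[0,T]$, we consider the perturbed model of [1] with $n$ RC branches,

$$
\begin{aligned}
\dot z&=-\theta u+d_0,\\
\dot x_i&=-a_ix_i+g_iu+d_i,\qquad i=1,\dots,n,\\
y&=p(z)-\textstyle\sum_ix_i-R_su+w.
\end{aligned}\tag{1}
$$

Here, $z$ is the SOC, $x_i$ are the polarization voltages, $u$ is the measured current, and $y$ is the measured voltage. The *parameters* are the inverse capacity $\theta=1/Q$, the series resistance $R_s$, the constants $a_i=1/(R_iC_i)>0$ and $g_i=1/C_i$, and the nominal initial voltages $x_i^0$. Paper [1] treats $n=2$.

**Assumption 1.** The current is piecewise continuous and $|u|\le\overline u$. The OCV map $p$ is known, continuous, and strictly increasing on $\mathcal X:=[0,1]$. Bounds $\overline d_0,\dots,\overline d_n\ge0$ and $\overline w>0$ are given.

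For $i\ge1$, let $c_i:=\overline d_i/a_i$, the largest steady offset that $d_i$ can produce. Let $F:=\overline w+\sum_ic_i$. A trajectory of (1) has *level* $\sigma$ if $z(t)\in\mathcal X$ for all $t$ and

$$
|d_i|\le\sigma\overline d_i\ \ (i\ge0),\qquad |w|\le\sigma\overline w,\qquad |x_i(0)-x_i^0|\le\sigma c_i\ \ (i\ge1).
$$

The $d_i$ are measurable, and $z(0)$ is free. An unknown initial polarization is covered by counting the $x_i^0$ among the unknown parameters.

### B. Useful Features of the Residual

Fix the parameters and a record $y$. Let $\hat x_i$ solve $\dot{\hat x}_i=-a_i\hat x_i+g_iu$ from $x_i^0$. As in [1], define

$$
q(t):=\int_0^tu(\tau)d\tau,\qquad \overline y:=y+\textstyle\sum_i\hat x_i+R_su.
$$

If a trajectory matches the record at time $t$, then the errors $e_i:=x_i-\hat x_i$ satisfy

$$
p(z(t))-\overline y(t)=\textstyle\sum_ie_i(t)-w(t).\tag{2}
$$

We call (2) the *residual*. At level 1, three constraints follow.

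1. *Drift.* The function $z+\theta q$ is $\overline d_0$-Lipschitz.
2. *Amplitude.* Since $\dot e_i=-a_ie_i+d_i$, we have $|e_i|\le c_i$. The residual is thus at most $F$ in magnitude.
3. *Increments.* Since $|\dot e_i|\le2\overline d_i$, the residuals at two matched times a distance $\tau$ apart differ by at most

$$
2\overline w+\textstyle\sum_i\min\{2c_i,\,2\overline d_i\tau\}.\tag{3}
$$

The curvature of $p$ enters through one number. Let $\varrho\ge0$ be such that, on every closed subinterval of $\mathcal X$ over which $p$ rises by at most $2F$, the map $p$ is within $\varrho$ of an affine function with positive slope. If $p$ is $C^2$ with $p'>0$ and $|p''|\le\chi p'^2$, then $\ln(p^{-1})'$ is $\chi$-Lipschitz. The tangent at the middle voltage of the subinterval then allows

$$
\varrho=(e^{\chi F}-1-\chi F)/\chi\approx\chi F^2/2.\tag{4}
$$

## III. ESTIMATION LIMITS

We build a trajectory that matches an entire record in two steps. The first selects an SOC path, and the second distributes its residual among the RC branches and the noise.

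### A. Selection of the SOC

Let $L\ge0$, and let $\Omega\ge0$ be nondecreasing and subadditive on $[0,\infty)$, with $\Omega(0)=0$. For each $t\in[0,T]$, let $K(t)$ be a compact interval and $\ell_t:\mathbb R\to\mathbb R$ an affine function with slope $m(t)>0$. No regularity in $t$ is assumed. A value $\xi$ at time $t$ and a value $\xi'$ at time $s$ are *compatible* if

$$
|\xi-\xi'|\le L|t-s|,\qquad|\ell_t(\xi)-\ell_s(\xi')|\le\Omega(|t-s|).
$$

**Lemma 1.** *Suppose that every $S\subset[0,T]$ with $|S|\le4$ admits pairwise compatible values $\xi_t\in K(t)$, $t\in S$. Then, there is a $17L$-Lipschitz function $\xi$ with $\xi(t)\in K(t)$ such that $v(t):=\ell_t(\xi(t))$ satisfies*

$$
|v(t')-v(t)|\le4A+\tfrac{11}2B|t'-t|\tag{5}
$$

*whenever $A,B\ge0$ and $\Omega(\tau)\le A+B\tau$ for all $\tau$. If $m$ is constant, the hypothesis is needed only for $|S|\le2$.*

*Proof. Refined intervals.* Let $I_s(t)$ be the set of $\xi\in K(t)$ that are compatible with some real value at $s$. It is a nonempty compact interval, being the projection of a nonempty compact convex set. Let $\xi^-(t)$ be the supremum over $s$ of its left endpoint, and $\xi^+(t)$ the infimum of its right endpoint. Apply the hypothesis to $\{t,s,r,s'\}$ and optimize over $s$ and $s'$. For all $t,r$, this gives

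$$
\xi^-(t)\le\xi^+(r)+L|t-r|,\qquad
\ell_t(\xi^-(t))\le\ell_r(\xi^+(r))+\Omega(|t-r|).\tag{6}
$$

In particular, $\xi^-\le\xi^+$. Every value in $[\xi^-(t),\xi^+(t)]\subset K(t)$ is compatible with some value at every other time.

If $m$ is constant, compatibility is preserved by a common shift of both values. Pairs alone then give $I_s(t)=K(t)$ and (6). The hypothesis is not used again.

*Voltage envelope.* Define

$$
V(s):=\inf_r\{\ell_r(\xi^+(r))+3\Omega(|s-r|)\},\qquad f(s):=\ell_s^{-1}(V(s)).
$$

By (6) and the choice $r=s$, we have $\xi^-\le f\le\xi^+$. Subadditivity gives $|V(s)-V(s')|\le3\Omega(|s-s'|)$. We claim that

$$
\xi^-(t)\le f(s)+3L|t-s|\qquad\text{for all }s,t.\tag{7}
$$

Fix $r$, and put $\tau_1:=|t-s|$ and $\tau_2:=|s-r|$. Define $X$ by $\ell_s(X)=\ell_r(\xi^+(r))+3\Omega(\tau_2)$.

If $\tau_1\le\tau_2$, take $\xi'$ at $s$ compatible with $\xi^-(t)$. By (6),

$$
\ell_s(\xi')\le\ell_r(\xi^+(r))+\Omega(\tau_1+\tau_2)+\Omega(\tau_1)\le\ell_s(X),
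$$

so that $X\ge\xi'\ge\xi^-(t)-L\tau_1$.

If $\tau_1>\tau_2$, take $\xi'$ at $s$ compatible with $\xi^+(r)$. Then $\ell_s(\xi')\le\ell_s(X)$, and (6) gives

$$
X\ge\xi'\ge\xi^+(r)-L\tau_2\ge\xi^-(t)-L(\tau_1+2\tau_2)\ge\xi^-(t)-3L\tau_1.
$$

Taking the infimum over $r$ proves (7).

*SOC envelope.* Define the $17L$-Lipschitz function

$$
\xi(t):=\inf_s\{f(s)+17L|t-s|\}.
$$

By (7), $\xi^-\le\xi\le f\le\xi^+$. Hence, $\xi(t)\in K(t)$ and $v\le V$.

*Increments.* Fix $t,t'$ and put $\tau:=|t-t'|$. If $4m(t)L\le B$, take $\xi'$ at $t$ compatible with $\xi(t')$. Then $\xi'-\xi(t)\le18L\tau$, and

$$
v(t')\le\ell_t(\xi')+A+B\tau\le v(t)+A+\tfrac{11}2B\tau.
$$

If $4m(t)L>B$, fix $s$, put $\tau_1:=|t-s|$, and take $\xi'$ at $t$ compatible with $f(s)$. Then $f(s)+17L\tau_1\ge\xi'+16L\tau_1$, so that

$$
\begin{aligned}
\ell_t(f(s)+17L\tau_1)&\ge V(s)-A-B\tau_1+4B\tau_1\\
&\ge V(t')-3A-3B(\tau_1+\tau)-A+3B\tau_1\\
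&\ge v(t')-4A-3B\tau.
\end{aligned}
$$

The infimum of the left side over $s$ is $v(t)$. In both cases, $v(t')-v(t)$ is at most the right side of (5). Exchanging $t$ and $t'$ ends the proof. ∎

**Remark 1.** The first two steps adapt the balanced refinements of [10]. The last two reconcile the different moduli. Where the slope is small, the drift bound controls the voltage. Where it is large, the SOC envelope cannot fall far below the voltage envelope.

### B. Splitting of the Residual

**Lemma 2.** *Let $A_0,\dots,A_n$ and $B_1,\dots,B_n$ be positive. Suppose that $0\le v\le\sum_{i=0}^nA_i$ on $[0,T]$ and*

$$
|v(t)-v(s)|\le A_0+\textstyle\sum_{i\ge1}\min\{A_i,B_i|t-s|\}.
$$

*Then, $v=\sum_{i=0}^nv_i$, where $0\le v_i\le4A_i$ for $i\ge0$ and $v_i$ is $6B_i$-Lipschitz for $i\ge1$.*

*Proof. Majorants.* Consider the points

$$
(\alpha,\beta)=\Big(A_0+\sum_{i\ge1}(1-s_i)A_i,\ \sum_{i\ge1}s_iB_i\Big).
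$$

Raise the $s_i$ from 0 to 1 one at a time, in order of increasing $B_i/A_i$. Then let $\beta$ increase to infinity with $\alpha=A_0$. Every point of this path satisfies $|v(t)-v(s)|\le\alpha+\beta|t-s|$.

Let $(\alpha_0,\beta_0)$ be its initial point. While $\alpha_j\ge2A_0$, let $(\alpha_{j+1},\beta_{j+1})$ be the first later point with $\alpha\le\alpha_j/2$ and $\beta\ge2\beta_j$. By continuity, one of these two inequalities is an equality. The construction stops at an index $J$ with $\alpha_J<2A_0$.

*Pieces.* Let $f_0:=0$ and $f_j(t):=\inf_s\{v(s)+\beta_j|t-s|\}$ for $j\ge1$. These functions increase with $j$, and $0\le v-f_j\le\alpha_j$. Thus, $f_{j+1}-f_j$ takes values in $[0,\alpha_j]$ and is $\Lambda_j$-Lipschitz, where $\Lambda_j:=\beta_j+\beta_{j+1}>0$.

Given a point $(\alpha,\beta)$ of the path, let $j$ be the last index whose point does not lie beyond it. Set $l:=j+1$ if $j<J$ and $\beta_{j+1}=2\beta_j$, and $l:=j$ otherwise. In each case, $\alpha_l\le2\alpha$ and $\beta_l\le2\beta$. Geometric summation gives

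$$
\sum_{j<l}\Lambda_j\le3\beta_l\le6\beta,\qquad\sum_{j=l}^J\alpha_j\le2\alpha_l\le4\alpha.
$$

For $\tau>0$, use the vertex at which $s_i=1$ exactly when $6B_i\tau\le4A_i$. We obtain

$$
\sum_{j<J}\min\{\alpha_j,\Lambda_j\tau\}\le4A_0-\alpha_J+\sum_{i\ge1}\min\{4A_i,6B_i\tau\}.\tag{8}
$$

By passing to the limit, (8) also holds for $\tau=\infty$.

*Assignment.* We seek $\pi_{ji}\ge0$, for $j<J$, with $\sum_{i=0}^n\pi_{ji}=1$ and

$$
\sum_j\pi_{j0}\alpha_j\le4A_0-\alpha_J,\qquad
\sum_j\pi_{ji}\alpha_j\le4A_i,\quad\sum_j\pi_{ji}\Lambda_j\le6B_i\quad(i\ge1).\tag{9}
$$

For multipliers $\mu_i,\nu_i\ge0$ with $\nu_0=0$, let $\Psi(\alpha,\Lambda):=\min_{i\ge0}(\mu_i\alpha+\nu_i\Lambda)$. By linear programming duality, (9) is feasible if, for all such multipliers,

$$
\sum_{j<J}\Psi(\alpha_j,\Lambda_j)\le\mu_0(4A_0-\alpha_J)+\sum_{i\ge1}(4\mu_iA_i+6\nu_iB_i).\tag{10}
$$

The function $\Psi(1,\cdot)$ is concave, nondecreasing, and piecewise affine, with values in $[0,\mu_0]$. Hence, for positive arguments, $\Psi$ is a finite sum

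$$
\Psi(\alpha,\Lambda)=\sum_r\lambda_r\min\{\alpha,\Lambda\tau_r\},\qquad\lambda_r\ge0,\quad\sum_r\lambda_r\le\mu_0,\quad\tau_r\in(0,\infty].
$$

Multiply (8) at $\tau_r$ by $\lambda_r$ and sum over $r$. Since $4A_0-\alpha_J>0$ and $\Psi(4A_i,6B_i)\le4\mu_iA_i+6\nu_iB_i$, we get (10).

Finally, set $v_i:=\sum_j\pi_{ji}(f_{j+1}-f_j)$, and add $v-f_J$ to $v_0$. The required bounds follow from (9). ∎

### C. Consistency of an Entire Record

**Theorem 1.** *Suppose that Assumption 1 holds and $\varrho\le\overline w$. Fix the parameters and a record $y$. If, for every $S\subset[0,T]$ with $|S|\le4$, some trajectory of level 1 matches $y$ on $S$, then some trajectory of level 97 matches $y$ on $[0,T]$. For arbitrary $\varrho$, the same holds with the bound on $w$ replaced by $31\overline w+40\varrho$.*

*Proof.* A branch with $\overline d_i=0$ has $e_i=0$ and is omitted below.

*SOC path.* The set $Z(t):=\{z\in\mathcal X:|p(z)-\overline y(t)|\le F\}$ is a nonempty compact interval. Choose an affine $p_t$ with positive slope such that $|p-p_t|\le\varrho$ on $Z(t)$. Let

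$$
K(t):=Z(t)+\theta q(t),\qquad\ell_t(\xi):=p_t(\xi-\theta q(t))-\overline y(t),\qquad L:=\overline d_0.
$$

For $\tau>0$, let $\Omega(\tau)$ be (3) plus $2\varrho$. By Section II-B, a trajectory that matches $y$ on $S$ gives compatible values $z(t)+\theta q(t)\in K(t)$, $t\in S$. Lemma 1 provides $\xi$. The path $z:=\xi-\theta q$ satisfies $z(t)\in Z(t)$ and $|\dot z+\theta u|\le17\overline d_0$.

*Polarization voltages and noise.* Let $v:=p(z)-\overline y+F$, which takes values in $[0,2F]$. Choosing either term of each minimum in (3) gives an affine majorant of $\Omega$. Thus, (5) and $|p-p_t|\le\varrho$ yield

$$
|v(t)-v(s)|\le8\overline w+10\varrho+\textstyle\sum_i\min\{8c_i,\,11\overline d_i|t-s|\}.
$$

Lemma 2 splits $v$ into $v_0\in[0,32\overline w+40\varrho]$ and $66\overline d_i$-Lipschitz functions $v_i\in[0,32c_i]$. Set $e_i:=v_i-c_i$ and $w:=\overline w-v_0$. Then (2) holds at every time, and

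$$
|e_i|\le31c_i,\qquad|\dot e_i+a_ie_i|\le97\overline d_i,\qquad|w|\le31\overline w+40\varrho.
$$

The states $z$ and $x_i:=\hat x_i+e_i$ form the required trajectory. ∎

**Remark 2.** Some condition on $\varrho$ is necessary, whatever the number $N$ of samples tested. Let $p(z)=z+\psi(z)$, where $\psi$ is smooth, nonconstant, and $\frac14$-periodic, with $|\psi'|\le\frac12$. Let $\psi$ vanish outside a fraction less than $1/N$ of each period. Take $T=n=1$, $\theta u=c_1=\frac14$, $\overline d_0=0$, and $\overline y(t)=\frac12-\frac t4$.

For any $N$ times $t_j$, a union bound gives $e\in[0,\frac14]$ with $\psi(\overline y(t_j)+e)=0$ for all $j$. Then $z=\overline y+e$ and $e_1\equiv e$ match these samples at level 1. On the entire record, the residual must have the same oscillation as $\psi$. At level $\sigma$, its oscillation is at most $2\sigma(\overline d_1+\overline w)$, which is too small once $a_1$ and $\overline w$ are small.

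### D. Best Possible Robustness

We now fix a reference battery and mark its parameters and disturbance-free signals by $\circ$.

**Assumption 2.** The map $p$ is $C^2$ with $p'>0$ on $\mathcal X$, and $z^\circ(t)\in(0,1)$ for all $t\in[0,T]$.

The unknowns are $z(0)$ and a vector $\vartheta$ consisting of any of the parameters. The *target* is a component of $\vartheta$ or the final SOC $z(T)$. Let $k$ be the dimension of $\vartheta$, increased by one if the target is $z(T)$.

Consider all trajectories of level $\varepsilon$ with $(z(0),\vartheta)$ within $\varepsilon^{2/3}$ of the reference. This neighborhood is much larger than the disturbances, and restricting to it only strengthens a lower bound. Let $\mathcal E_\varepsilon(S)$ be the smallest worst-case error on the target among all estimators that use $u$ and the values of $y$ on $S$. The *best gains* are

$$
\Gamma(S):=\lim_{\varepsilon\to0}\frac{\mathcal E_\varepsilon(S)}\varepsilon,\qquad\Gamma_*:=\Gamma([0,T]),\qquad\Gamma_N:=\inf_{|S|\le N}\Gamma(S).
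$$

From now on, $m(t):=p'(z^\circ(t))$. Let $\xi:=z+\theta q-z^\circ(0)$, so that $\dot\xi=d_0$. Let $h\in\mathbb R^k$ consist of $\vartheta-\vartheta^\circ$, followed by $\xi(T)$ if the target is $z(T)$. The target deviates from its reference value by $b^\top h$, for a fixed $b\ne0$. Taylor's formula gives, uniformly on $[0,T]$,

$$
y-y^\circ=m\xi+\phi^\top h-\textstyle\sum_ie_i+w+O(\varepsilon^{4/3}).\tag{11}
$$

Here, $\phi$ is the sensitivity of the disturbance-free voltage. Its entries include $-mq$ for $\theta$, $-u$ for $R_s$, and zero for $\xi(T)$.

Let $U(S)$ be the set of $h$ for which

$$
m\xi+\phi^\top h=\textstyle\sum_ie_i-w\quad\text{on }S\tag{12}
$$

has a solution with $|\dot\xi|\le\overline d_0$, $|\dot e_i+a_i^\circ e_i|\le\overline d_i$, $|e_i(0)|\le c_i^\circ$, and $|w|\le\overline w$. For the target $z(T)$, we also require $\xi(T)=h_k$. The set $U(S)$ is convex and symmetric. The next lemma is the usual radius argument [7].

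**Lemma 3.** *Under Assumptions 1 and 2, the limit $\Gamma(S)$ exists in $[0,\infty]$ and equals $\sup\{b^\top h:h\in U(S)\}$.*

*Proof.* The midpoint of the feasible target values is a minimax estimate. Hence, $\mathcal E_\varepsilon(S)$ is half the supremum of the target differences between trajectories that agree on $S$.

By (11), the difference of two such trajectories, divided by $2\varepsilon$, solves (12) with the bounds multiplied by $1+O(\varepsilon^{1/3})$. Indeed, the remainder is absorbed in $w$ because $\overline w>0$, and each $a_i$ differs from $a_i^\circ$ by $O(\varepsilon^{2/3})$. This gives the upper bound.

Conversely, multiply a solution of (12) by $\pm\lambda\varepsilon$, with $0<\lambda<1$. For small $\varepsilon$, this defines two trajectories of level $\varepsilon$ in the neighborhood. After an $O(\varepsilon^2)$ change of $w$, both produce $y^\circ$ on $S$. Their targets differ by $2\lambda\varepsilon b^\top h$, and letting $\lambda\to1$ gives the lower bound. ∎

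The slack $\lambda<1$ also allows us to approximate the $d_i$ by step functions and absorb the difference in $w$. Our lower bounds on the gain therefore hold for the piecewise-continuous disturbances of [1].

**Theorem 2.** *Under Assumptions 1 and 2,*

$$
\tfrac1{97}\,\Gamma_{4k}\le\Gamma_*\le\Gamma_{4k}.
$$

*If $p$ is affine, then $4k$ can be replaced by $2k$.*

*Proof.* The right inequality is immediate. For the left one, we may assume $\Gamma_*<\infty$.

*Four samples.* Suppose that $h\in U(S)$ whenever $|S|\le4$. Repeat the proof of Theorem 1 with $\varrho=0$,

$$
\ell_t(\xi):=m(t)\xi+\phi(t)^\top h,\qquad K(t):=\{\xi:|\ell_t(\xi)|\le F\},
$$

and $v(t):=\ell_t(\xi(t))+F$. For the target $z(T)$, replace $K(T)$ by its subset $\{h_k\}$. This solves (12) on $[0,T]$ within 97 times the bounds, so that

$$
\bigcap_{|S|\le4}U(S)\subset97\,U([0,T]).\tag{13}
$$

*Helly's theorem.* Suppose that $97\Gamma_*<\gamma<\Gamma_{4k}$, and let $H:=\{h:b^\top h=\gamma\}$. If $|S_1|,\dots,|S_k|\le4$, Lemma 3 and convexity show that $U(S_1\cup\dots\cup S_k)$ meets $H$. Thus, any $k$ of the convex sets $U(S)\cap H$ with $|S|\le4$ have a common point. Since $H$ has dimension $k-1$, so does any finite number of them.

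*Compactness.* For finite $S$, the set $U(S)$ is closed. Indeed, the sampled values of $\xi-\xi(0)$, $e_i$, and $w$ form a compact set, so $U(S)$ is a linear preimage of the sum of a compact set and a subspace.

Choose a finite intersection $U_0$ of the sets $U(S)$, $|S|\le4$, whose largest linear subspace $\mathcal N$ has minimal dimension. Every such $U(S)$ then contains $\mathcal N$ and is invariant under translation by it. The set $U_0\cap\mathcal N^\perp$ is closed, convex, symmetric, and contains no line, so it is compact. By (13) and $\Gamma_*<\infty$, we have $b\perp\mathcal N$.

The sets $U(S)\cap H\cap U_0\cap\mathcal N^\perp$ are therefore compact and have the finite intersection property. They have a common point $h$, and (13) gives $\gamma=b^\top h\le97\Gamma_*$, a contradiction.

*Affine map.* If $p$ is affine, then $m$ is constant. By the last statement of Lemma 1, the argument applies with pairs. ∎

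**Remark 3.** For the online problem of [1] after its transient, $\vartheta=(\theta,R_s)$. Eight samples then determine the best gain for either parameter up to the factor 97, and twelve do so for the SOC. Theorem 2 also covers the RC parameters, whose robustness is not analyzed in [1]. The best sampling times depend on the current and on the reference battery.

For $\vartheta=\theta$ and affine $p$, subtracting (12) at two times gives the closed form

$$
\Gamma_2=\inf_{s<t}\frac{m\overline d_0(t-s)+2\overline w+2\sum_ic_i\big(1-e^{-a_i(t-s)}\big)}{m\,|q(t)-q(s)|}.
$$

### E. Three Samples Are Not Enough

In the rest of the paper, $\vartheta=\theta$ is the target. To first order, the relative errors on $\theta$ and $Q$ have the same magnitude.

**Theorem 3.** *For every $\delta\in(0,\frac18]$, there are disturbance bounds and a second-order battery, with a constant current and a smooth OCV map satisfying $1\le p'\le2$, such that*

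$$
\Gamma_3\ge\tfrac14,\qquad\Gamma_4\le24\delta.
$$

*Moreover, Theorem 1 fails for three samples with any constant in place of 97.*

*Proof.* Take $T=1$, $u\equiv1$, and $z^\circ(t)=\frac34-\frac t2$. Let $(a_1,a_2)=(1,2)$, $\overline d_0=0$, $\overline d_1=\overline d_2=1$, and $\overline w=\delta$. Choose $p$ so that $m(0)=m(1)=1$ and $m(\delta)=m(1-\delta)=2$. With $\zeta(t):=\xi-ht$ and $\xi$ constant, (12) reads $m\zeta=e_1+e_2-w$.

*Four samples.* Let $S=\{0,\delta,1-\delta,1\}$. By (3), $|2\zeta(\delta)-\zeta(0)|\le6\delta$, so that $|\zeta(0)|\le6\delta+2\delta|h|$. The same bound holds for $\zeta(1)$. Hence,

$$
|h|=|\zeta(1)-\zeta(0)|\le12\delta+4\delta|h|,
$$

which gives $|h|\le24\delta$.

*Three samples.* Given $t_1<t_2<t_3$, take $h=\frac14$ and $\zeta(t)=(t_2-t)/4$. Let $e_1:=m(t_1)\zeta$ before $t_2$ and $e_1:=m(t_3)\zeta$ after $t_2$. Then $|e_1|\le\frac12$ and $|\dot e_1|\le\frac12$. With $e_2=w=0$, this solves (12) at the three times within the bounds.

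*Consistency.* Multiply all bounds by a small $\varepsilon$, so that $\varrho\le\varepsilon\overline w$ by (4). Consider the record $y^\circ$ and the parameter $\theta^\circ+\varepsilon/8$. The preceding solutions, multiplied by $\varepsilon/2$, match any three samples with a noise that is uniformly $O(\varepsilon^2)$.

Suppose that the entire record can be matched within $\sigma$ times the new bounds for arbitrarily small $\varepsilon$. Then $|z-z^\circ|\le\sigma\varepsilon F$, because $p'\ge1$. Expansion (11) and the four-sample bound give $\frac18\le24\delta\sigma$. Thus, $\sigma\ge1/(192\delta)$, which is unbounded as $\delta\to0$. ∎

**Remark 4.** In this example, two nearby samples straddle a bend of the OCV curve and locate it despite the unknown polarization offset. The charge between two bends then gives the capacity. This is the mechanism of differential voltage analysis [5].

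### F. Two-Sample and Least-Squares Estimators

For a deep discharge along which the OCV slope varies slowly, the factor 97 can be replaced by a number close to one. For a closed interval $W\subset[0,T]$, let

$$
G(W):=\inf_{s,t\in W,\ s<t}\frac{\overline d_0(t-s)+F/m(s)+F/m(t)}{|q(t)-q(s)|}.
$$

**Lemma 4.** *Under Assumptions 1 and 2, $\Gamma_2\le G([0,T])$. For every finite $\gamma\in(0,G(W)]$,*

$$
\Gamma(W)\ge\frac\gamma{1+\eta},\qquad\eta:=\frac1{\min_ia_i}\Big(\sup_W\frac{|\dot m|}m+\frac{\overline d_0+\gamma\overline u}F\sup_Wm\Big).
$$

*Proof.* Equation (12) gives $|\xi-hq|\le F/m$ on $S$. Subtracting at two times proves the first claim.

For the second, define on $W$

$$
\xi(t):=\inf_{s\in W}\{\gamma q(s)+F/m(s)+\overline d_0|t-s|\},\qquad v:=m(\xi-\gamma q).
$$

The function $\xi$ is $\overline d_0$-Lipschitz. The choice $s=t$ gives $v\le F$, and $\gamma\le G(W)$ gives $v\ge-F$. Therefore, $|\dot v|\le\eta F\min_ia_i$. Set $e_i:=c_iv/F$ and $w:=-\overline wv/F$, and extend $\xi$, $e_i$, and $w$ by constants outside $W$. This solves (12) on $W$ with $h=\gamma$, within $1+\eta$ times the bounds. ∎

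The estimator of [1] regresses $p^{-1}(\overline y)$ on $(1,q)$ over a window, with uniform weight in time. No choice of window makes it near-optimal for all currents.

**Lemma 5.** *Let $p$ be affine, all $\overline d_i=0$, $u(t)=1/(1+t)$, and $T=e^N-1$, with a reference battery satisfying Assumption 2. On every window $W\subset[0,T]$, the worst-case gain of this regression is at least $(N/3)\Gamma_2$.*

*Proof.* Here, $q(t)=\ln(1+t)$, so Lemma 4 gives $\Gamma_2\le2\overline w/(mN)$. Let $\tau$ be uniform on $W$ and $X:=\max_Wq-q(\tau)$. Its density is proportional to $e^{-x}$ on an interval starting at 0. Hence, $\mathbb EX\le1$, and $Y:=X-\mathbb EX\ge-1$.

The noise $w=\overline w\operatorname{sign}Y$ shows that the gain of the regression is at least $\overline w\,\mathbb E|Y|/(m\,\mathbb EY^2)$. We have $\mathbb EY_-^2\le\mathbb EY_-$, and integration by parts gives $\mathbb EY_+^2\le2\mathbb EY_+$. Since $\mathbb EY_+=\mathbb EY_-$, it follows that $\mathbb EY^2\le\frac32\mathbb E|Y|$. The gain is thus at least $2\overline w/(3m)$. ∎

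## IV. ILLUSTRATIONS

We evaluate the bounds for the 20 (Ah) cell and the OCV polynomial used in [1], with the disturbance sizes of its simulations. These are $\overline d_0=5\times10^{-7}$ (s$^{-1}$), $\overline d_1=\overline d_2=10^{-4}$ (V/s), and $\overline w=1$ (mV). The time constants $71.9$ (s) and $0.88$ (s) give $F\approx8.27$ (mV). The bounds on the polynomial below are numerical evaluations.

### A. Curvature Condition

The polynomial satisfies $|p''|\le13p'^2$ on $\mathcal X$. By (4), $\varrho<0.5$ (mV). Theorem 1 therefore applies to this cell at the full disturbance size, for every current satisfying Assumption 1.

### B. Capacity Error

Consider a 20 (A) discharge from SOC $0.9$ to $0.1$, with the other parameters known. On this range, $p'\le0.86$ (V) and $|p''|\le5p'$.

The infimum $G([0,T])\approx0.0312\,\theta$ is attained at the endpoints, where $p'\approx0.850$ (V) and $0.600$ (V). Lemma 4 applies with $\eta\le0.17$. To first order, no estimator can guarantee a capacity error below $2.6\%$, while two samples guarantee $3.2\%$.

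On any window of $300$ (s), the length used in [1], we have $G(W)\ge0.23\,\theta$. With $\gamma=0.23\,\theta$, Lemma 4 applies with $\eta\le0.59$. Every estimator confined to such a window of this discharge thus has a first-order worst-case error above $14\%$. The smaller errors simulated in [1] concern random disturbances and a different current.

## V. CONCLUSION

For a smooth OCV map with positive slope, we determined the best first-order robustness of Thévenin battery estimators up to a factor independent of the current, the map, and the number of RC branches. Four samples per unknown parameter suffice, and three do not, even for the capacity alone.

The constant 97 is not optimized. Its best value remains open, as does the sharpness of $4k$ for $k\ge2$.
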